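\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\app}{\mathrm{app}}

\begin{document}

\noindent{\LARGE Filtering with Few State-Observation Examples\\[2mm] via Learning from the Test Sequence}

\bigskip
\noindent{\bf Keywords:} state-space models, filtering, kernel mean embeddings, semi-supervised learning, minimax rates
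\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
This paper studies filtering when the transition model is known and the observation model is described only by $n$ state-observation examples. Existing kernel methods need smoothness in the observation, and their rates deteriorate with its dimension. We ask how many examples are needed if the filter also learns from the unlabeled observations that it receives. We measure the long-run error of the posterior kernel mean in the worst case over \emph{all} observation models, on an arbitrary observation space. For every positive continuous transition density on a compact state space, we prove that one of three cases holds: (I) the error is zero without any examples; (II) it tends to zero with $n$, but no faster than $n^{-1/2}$; (III) it stays bounded away from zero. The last case occurs exactly when some informative sensor produces independent observations. We then give a filter that learns its observation kernels from time-lagged statistics. For reversible diffusions on compact manifolds it attains the parametric rate $n^{-1/2}$, with a constant that depends on neither the observation model nor the observation space. For non-reversible diffusions it attains $n^{-1/2+\eps}$ at all but countably many sampling intervals. Finally, we show that a generic transition model is in case (I), whereas a noisy chaotic map can be in case (III).

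\section{Introduction}\label{sec:intro}

In a state-space model, a hidden Markov chain $x_1,x_2,\dots$ generates observations $y_1,y_2,\dots$, and the task of filtering is to compute the law of $x_t$ given $y_1,\dots,y_t$. In applications such as vision-based localization, the motion of the state is well understood, but the law of an image given a position is not. \citet{Kan16} proposed the Kernel Monte Carlo Filter (KMCF) for this situation. It combines the known transition model with examples $\{(X_i,Y_i)\}_{i=1}^n$ of states and observations. They proved consistency as $n\to\infty$ under smoothness assumptions. They left open the rate of convergence, and the treatment of a sensor that changes after training when only a few new examples are available.

The examples are the expensive resource, since each requires a measurement of the hidden state. The method is also meant for high-dimensional and structured observations, for which nonparametric regression needs very many examples and a suitable notion of smoothness may not be known. The basic question is therefore whether the number of examples must grow with the complexity of the observations.

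\paragraph{Learning from the test sequence.}
We show that the answer depends only on the transition model, and that it is usually negative. A running filter receives an unlimited supply of unlabeled observations. Two observations that carry the same information about the state are followed by the same future, in law. The test sequence can thus reveal which observations are alike, and the examples are needed only to attach states to the resulting groups.

Let $R_n$ be the smallest long-run error that a filter with $n$ examples can guarantee for all observation models simultaneously. We assume no smoothness, density, rank condition or noise structure for these models. Our results are as follows:
\begin{itemize}
\item We give a necessary and sufficient condition for $R_n\to0$ (Section \ref{sec:three}). The only obstruction is an informative sensor whose output is an i.i.d.\ sequence. We also characterize when $R_0=0$, and show that otherwise $R_n\ge cn^{-1/2}$.
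\item We bound the error of an explicit kernel filter in terms of the transition operator alone (Section \ref{sec:bound}).
\item We obtain $R_n\le Cn^{-1/2}$ for reversible diffusions, together with a finite-time version, and nearly the same rate for non-reversible ones (Section \ref{sec:diff}). For Brownian motion on a torus or a sphere, for instance, the minimax rate over all sensors is exactly $n^{-1/2}$.
\item We show that for a generic transition model a single filter, with no examples at all, converges to the Bayes filter of every sensor (Section \ref{sec:examples}).
\end{itemize}
These results also apply to a changed sensor. They bound the number of new examples without assuming any relation between the old and the new observation model.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} gives preliminaries. Section \ref{sec:filter} states the problem and the algorithm. Sections \ref{sec:theory} and \ref{sec:examples} contain the results, whose longer proofs are in the appendices.

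\section{Related work}\label{sec:related}

The correction step of KMCF is Kernel Bayes' Rule. Rates for this rule and a variant were obtained by \citet{Fuk13} and \citet{Xu22}, and optimal rates for conditional kernel means by \citet{Li22}. All of them assume that the regression of the state on the observation is smooth with respect to a fixed kernel. For Sobolev smoothness $s$ in dimension $d_\Y$, the optimal rate is $n^{-s/(2s+d_\Y)}$. These methods do not learn from the test sequence.

That unlabeled data can reduce the need for labels is classical \citep{Cas95}; see \citet{Gop19} for a minimax discussion. Closest to our upper bounds is the theory of multi-view and contrastive learning. It assumes a rank or redundancy condition linking the views to the target \citep{And07,Lee21,Tos21}, or regularity of the target for the kernel of positive pairs \citep{Joh23,Zha24}. In our setting these would be conditions on the unknown observation model. The bias estimate in our Lemma \ref{lem:spectral} is of the same kind as those in the last two papers. The new point is that the dynamics can supply the required regularity for every observation model, and that one can say exactly when a uniform guarantee exists.

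Our algorithms have familiar ingredients. Eigenvectors of lagged covariances go back to \citet{Mol94} and \citet{Wis02}, and were used to extract position from images by \citet{Fra07}. Clustering symbols by the law of their context is the idea of \citet{Per93}. Using a posterior divided by a prior in place of a likelihood is standard in speech recognition \citep{Bou94}. The propagation of errors under a mixing condition follows \citet{Del01}.

\paragraph{Related settings.}
Identification without labels is known for finite state spaces under rank conditions \citep{Gas16,Ale16}, and for additive noise on general state spaces \citep{Gas20}. \citet{Abr23} quantify how learning a two-state model degenerates near independence. Observation functions have been estimated without labels by \citet{Dum17}, for diffeomorphisms observed in Gaussian noise, and by \citet{An22}, who use known dynamics and point out failures of identifiability. Scenery reconstruction \citep{Mat06} asks a similar question for random walks. Our bounds in case (II) do not require identifiability.

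\section{Preliminaries}\label{sec:prelim}

\subsection{Transition model and kernel means}

The following is assumed throughout.

\begin{assumption}\label{ass:p}
The state space $\X$ is a compact metric space, and $\mu$ is a probability measure on it with full support. The chain starts from $x_1\sim\mu$ and has transition kernel $p(x,x')\mu(dx')$, where $p$ is continuous, $0<a\le p\le b$, and
\[ \int p(x,x')\mu(dx')=\int p(x',x)\mu(dx')=1\quad\text{for all }x. \]
\end{assumption}

Thus $\mu$ is stationary and $a\le1\le b$. We write $Ph(x)=\int p(x,x')h(x')\mu(dx')$, which is a compact operator on $L^2(\mu)$, and $(\pi p)(x')=\int p(x,x')\pi(dx)$.

Let $k$ be a continuous characteristic kernel on $\X$ with $k(x,x)\le1$, and let $\H$ be its reproducing kernel Hilbert space. The kernel mean of a finite signed measure $\pi$ is $m_\pi=\int k(\cdot,x)\pi(dx)$. Since $k$ is characteristic, $m_\pi\ne0$ for every nonzero $\pi$ of total mass zero.

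\subsection{Observation models}

Let $\Y$ be any infinite standard Borel space, such as a space of vectors, images or graphs. An \emph{observation model}, or sensor, is any Markov kernel $G$ from $\X$ to $\Y$. Given the states, the $y_t\sim G(x_t,\cdot)$ are independent. We identify models that agree for $\mu$-almost every $x$, and call the law of $(y_t)_{t\ge1}$ the \emph{output law} of $G$. We write $Gf(x)=\int f(y)G(x,dy)$ and $G_B=G1_B$.

Let $\nu$ be the law of $y_1$ and $\rho_y$ the law of $x_1$ given $y_1=y$, so that $\mu(dx)G(x,dy)=\rho_y(dx)\nu(dy)$. The joint law of $(x_{1:t},y_{1:t})$ is then
\begin{equation}\label{eq:joint}
\prod_{s=2}^t p(x_{s-1},x_s)\prod_{s=1}^t\rho_{y_s}(dx_s)\nu(dy_s).
\end{equation}
Hence the posterior $\pi_t$ of $x_t$ given $y_{1:t}$ satisfies, with $\pi_0=\mu$,
\begin{equation}\label{eq:rec}
\pi_t=\Phi(\pi_{t-1},\rho_{y_t}),\qquad \Phi(\pi,\rho)(dx):=\frac{(\pi p)(x)\,\rho(dx)}{\rho(\pi p)}.
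\end{equation}
This holds even when $G$ has no density.

We will need to estimate $\rho_y$ only in a weak sense. Let $\F_0$ consist of the constant $1$, the functions $p(\cdot,z)$ for $z\in\X$, and the unit ball of $\H$. Define
\[ \F=\{p(z,\cdot)f:\ z\in\X,\ f\in\F_0\},\qquad D(\rho,\rho')=\sup_{h\in\F}|\rho(h)-\rho'(h)|. \]
The class $\F$ is bounded by $b^2$ and equicontinuous, so it is totally bounded in the supremum norm.

\subsection{White functions}

For $g\in L^\infty(\mu)$ and a finite nonempty set $S$ of times, let
\[ c_S(g)=\E\prod_{s\in S}g(x_s). \]
Conditional independence gives $\E\prod_{s\in S}f(y_s)=c_S(Gf)$. We call a nonzero $v\in L^\infty(\mu)$ {\bf white} if $c_S(v)=0$ for every finite nonempty $S$.

If $|v|\le1$, the \emph{binary sensor of $v$} outputs $\pm1$ with probabilities $(1\pm v(x))/2$. Its output law is determined by the moments $c_S(v)$, and is that of fair coin tosses when $v$ is white. Conversely, if $G$ has i.i.d.\ output and some $G_B$ is nonconstant, then $G_B-\nu(B)$ is white. So a white function exists exactly when some informative sensor has i.i.d.\ output.

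\section{Filtering with learned observation kernels}\label{sec:filter}

\subsection{Notation and problem setup}

We know $\mu$, $p$ and $k$. We are given i.i.d.\ examples $\D_n=\{(X_i,Y_i)\}_{i=1}^n$ with law $\mu(dx)G(x,dy)$, independent of the test sequence. A \emph{filter} is a sequence of measurable functions $\hat m_t(\D_n,y_{1:t})\in\H$. The quantity of interest is
\begin{equation}\label{eq:risk}
R_n=\inf_{\text{filters}}\ \sup_G\ \limsup_{t\to\infty}\ \E\|\hat m_t-m_{\pi_t}\|_\H ,
\end{equation}
where the supremum is over all observation models. The letters $c,C$ denote positive constants that depend only on the state space, the transition model and $k$. \emph{They never depend on $\Y$ or $G$.}

We fix a refining sequence $\Q_1,\Q_2,\dots$ of finite partitions that generates the $\sigma$-field of $\Y$. For a finite partition $\Q$, let $B(y)$ be the cell containing $y$, let $\rho_B$ be the law of $x_1$ given $y_1\in B$, and put
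\[ \app(\Q)=\int D(\rho_{B(y)},\rho_y)\,\nu(dy). \]
By martingale convergence and total boundedness of $\F$, we have $\app(\Q_j)\to0$ for every $G$.

\subsection{Algorithm}\label{sec:alg}

The algorithm uses a partition $\Q$ with $J$ cells and a window length $L$. For $q=1,\dots,N$ it also uses a continuous function $\phi_q:\X\to[-1,1]$, a weight $\beta_q\ge0$, a rank $K_q$, and real coefficients $\kappa_{q,1},\dots,\kappa_{q,L-1}$. Section \ref{sec:theory} derives these from the transition model. We set $\hat\pi_t=\mu$ for $t<2L$. Each later iteration has four steps.

\paragraph{1.\ Kernel step.}
Among the times $s=1,\dots,t-L$, let $\hat\nu_B$ be the frequency of $\{y_s\in B\}$, and let $\hat\Gamma_\ell(B,B')$ be that of $\{y_s\in B,\ y_{s+\ell}\in B'\}$. Put $w_B=\hat\nu_B+J^{-2}$, and form the symmetric matrix
\[ \hat\Sigma_q(B,B')=\sum_{\ell=1}^{L-1}\kappa_{q,\ell}\,\frac{\hat\Gamma_\ell(B,B')+\hat\Gamma_\ell(B',B)}{2\sqrt{w_Bw_{B'}}}. \]
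Let $\Pi_q$ be the orthogonal projection onto eigenvectors for its $K_q$ largest eigenvalues, with $\Pi_q=I$ if $K_q\ge J$. This defines a positive definite kernel on $\Y$:
\[ k_q(y,y')=\frac{\Pi_q(B(y),B(y'))}{\sqrt{w_{B(y)}w_{B(y')}}}. \]

\paragraph{2.\ Regression step.}
Estimate $\rho_y(\phi_q)$ by $\hat H_q(y)=\frac1n\sum_{i=1}^nk_q(y,Y_i)\phi_q(X_i)$, clipped to $[-1,1]$. This is the only use of the examples.

\paragraph{3.\ Projection step.}
Let $\hat\rho_y$ minimize $\sum_{q\le N}\beta_q|\rho(\phi_q)-\hat H_q(y)|$ over probability measures $\rho$. Here and below, minimizers are selected measurably.

\paragraph{4.\ Prediction and correction step.}
Set $\hat\pi_t=\Phi(\hat\pi_{t-1},\hat\rho_{y_t})$, and output $\hat m_t=m_{\hat\pi_t}$.

\subsection{Discussion}

\paragraph{Relation to KMCF.}
As in KMCF, the regression weights may be negative. The projection step removes them, a role played there by Kernel Herding. By Carath\'eodory's theorem $\hat\rho_y$ can be chosen with at most $N+1$ atoms, so $\hat\pi_t$ is again a weighted sample. The main difference is that the kernels on $\Y$ are learned. We also evaluate the transition density, whereas KMCF only samples from it.

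\paragraph{Training states.}
Suppose that the $X_i$ come from a known law $\mu'$ with $d\mu/d\mu'$ bounded. Rejection sampling then produces examples as above, at the cost of a constant factor in their expected number.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Classification of transition models}\label{sec:three}

Our main theorem determines when a bounded number of examples suffices for all sensors. Its proof is in Appendix \ref{app:main}.

\begin{theo}\label{theo:main}
Under Assumption \ref{ass:p}, exactly one of the following holds.
\begin{enumerate}
\item[\rm(I)] Distinct observation models have distinct output laws. Then $R_n=0$ for all $n\ge0$. Moreover, one filter that uses no examples satisfies $\E\|\hat m_t-m_{\pi_t}\|_\H\to0$ for every $G$.
\item[\rm(II)] Two distinct observation models have the same output law, but there is no white function. Then $cn^{-1/2}\le R_n\le r_n$ for all $n\ge1$, where $r_n\to0$ and the sequence $(r_n)$ does not depend on $\Y$.
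\item[\rm(III)] There is a white function $v$, which we scale so that $|v|\le1$. Then $R_n\ge\|m_{v\mu}\|_\H>0$ for all $n$.
\end{enumerate}
In particular, $R_n\to0$ if and only if no informative sensor has i.i.d.\ output.
\end{theo}

The idea behind the upper bound in (II) is as follows. Group the observations by the law of the observations that follow them. Since this law depends on $y$ only through $\rho_yp$, the number of groups needed for a given accuracy is controlled by $p$. Let $f$ have mean zero in every group. Then $f(y_1)$ is almost uncorrelated with every function of the future, including products of its own later values. Thus $Gf$ is almost white, and by compactness it is small. This says that the group retains almost all the information that $y$ carries about the state.

The next proposition shows that learning from the test sequence is necessary. It also shows, on taking $w=t$, that the limit and the supremum in \eqref{eq:risk} cannot be exchanged.

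\begin{prop}\label{prop:window}
Suppose that $\X$ has more than one point. For all $n$ and $1\le w\le t$, every estimator $\hat m_t$ that depends only on $\D_n$ and the last $w$ observations satisfies $\sup_G\E\|\hat m_t-m_{\pi_t}\|_\H\ge c$.
\end{prop}

\subsection{Error bound for the learned kernels}\label{sec:bound}

The compactness argument gives no rate. To obtain rates we analyze the algorithm of Section \ref{sec:alg}. Let $\A$ be the closure, in operator norm on $L^2(\mu)$, of the real linear span of
\[ \tfrac12\big(P^\ell+(P^*)^\ell\big),\qquad \ell=1,2,\dots. \]
For $A\in\A$, the output law determines $\langle Gf,AGf\rangle$. The lag $\ell=0$ is excluded, because we never observe the same state twice. For a positive semidefinite $A\in\A$, let $\alpha_1(A)\ge\alpha_2(A)\ge\cdots$ be its eigenvalues, padded with zeros. Let $\|h\|_A$ be the least $M\in[0,\infty]$ such that $|\langle h,v\rangle|\le M\langle v,Av\rangle^{1/2}$ for all $v\in L^2(\mu)$.

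\begin{theo}\label{theo:spectral}
Let $\phi_q:\X\to[-1,1]$ be continuous and let $\beta_q\ge0$ be summable. Suppose that every $h\in\F$ can be written as $\sum_qh_q\phi_q$ with $|h_q|\le\beta_q$. Then for any positive semidefinite $A_q\in\A$ with $\|\phi_q\|_{A_q}<\infty$, and any integers $K_q\ge1$,
\[ R_n\le C\sum_q\beta_q\min\Big\{1,\ \sqrt{K_q/n}+\|\phi_q\|_{A_q}\,\alpha_{K_q+1}(A_q)^{1/2}\Big\}. \]
\end{theo}

The proof is in Appendix \ref{app:spectral}. The two terms are a variance and a bias. Neither involves $G$, because $G$ is a contraction from $L^2(\nu)$ to $L^2(\mu)$ and so the eigenvalues of $G^*AG$ are at most those of $A$.

\subsection{Convergence rates for diffusions}\label{sec:diff}

Let $\X$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$. Let $\cL=\Delta+V$, where $V$ is a smooth vector field, and let $P=e^{\tau\cL}$ for a sampling interval $\tau>0$. The invariant law $\mu$ and the transition kernel have smooth positive densities, so Assumption \ref{ass:p} holds. We take $k$ to be smooth. The next two results are proved in Appendix \ref{app:diff}.

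\begin{theo}\label{theo:diff}
{\rm(a)} If $V$ is a gradient, so that the diffusion is reversible, then $R_n\le Cn^{-1/2}$.

{\rm(b)} Let $V$ be arbitrary, and suppose that $z\mapsto e^{\tau z}$ is injective on the spectrum of $\cL$. Then $R_n\le C_\eps n^{-1/2+\eps}$ for every $\eps>0$.
\end{theo}

The spectrum is countable, so (b) excludes only countably many $\tau$. By Theorem \ref{theo:main}, a reversible diffusion has either $R_n\equiv0$ or $R_n\asymp n^{-1/2}$. The latter holds if some isometry $\sigma\ne\mathrm{id}$ preserves $V$, since the binary sensors of $v$ and $v\circ\sigma$ have the same output law.

In (a) we take $A_q$ to be a single even power of $P$, so the kernel step is slow feature analysis at one lag. A long lag removes the bias without increasing the rank $K_q$. This is why the rate has no logarithmic factor. The following finite-time version shows where the complexity of the observations enters.

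\begin{coro}\label{coro:finite}
In the setting of Theorem \ref{theo:diff}(a), there are numbers $T_n$, depending only on $n$, the transition model and $k$, with the following property. For every partition $\Q$ with $J\ge\sqrt n$ cells, the algorithm of Section \ref{sec:alg} can be tuned without knowledge of $G$ so that
\[ \E\|\hat m_t-m_{\pi_t}\|_\H\le C\big(n^{-1/2}+\app(\Q)\big)\quad\text{for all }G\text{ and all }t\ge T_nJ^4. \]
For Brownian motion on a flat torus with a periodic Gaussian kernel $k$, one can take $T_n\le Cn^C$.
\end{coro}

For example, if $\Y=[0,1]^{d_\Y}$ and $y\mapsto\rho_y$ is Lipschitz for $D$, a grid with about $n^{d_\Y/2}$ cells gives $\app(\Q)=O(n^{-1/2})$. The dimension of the observations then affects the waiting time, but not the rate in $n$.

\section{Examples}\label{sec:examples}

\subsection{Reversible and finite chains}\label{sec:finite}

A nonzero bounded $v$ with $Pv=0$ is white: we have $\mu(v)=\mu(Pv)=0$, and in a longer product the last factor has conditional mean zero. For a reversible chain the converse holds, since $c_{\{1,3\}}(v)=\|Pv\|^2$. Thus a reversible chain has $R_n\to0$ if and only if $P$ is injective on $L^\infty(\mu)$.

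\begin{prop}\label{prop:finite}
Let $\X$ be finite. If $P$ is singular, case {\rm(III)} holds. If $P$ is nonsingular, then $R_n\le Cn^{-1/2}$. If in addition distinct subsets of $\X$ have distinct $\mu$-measures, then the numbers $c_S(g)$ determine $g$, and case {\rm(I)} holds.
\end{prop}

\begin{proof}
The singular case was just treated. If $P$ is nonsingular, the Cayley--Hamilton theorem expresses $I$ as a linear combination of $P,P^2,\dots$, so $I\in\A$. Apply Theorem \ref{theo:spectral} to the indicators of points, with $A_q=I$ and $K_q=|\X|$.

The numbers $c_S(g)$ are $\mu(gP^{\ell_1}(g\cdots P^{\ell_r}g))$ with all $\ell_i\ge1$. By multilinearity they determine the same expressions with each $P^{\ell_i}$ replaced by $I$, that is, all the moments $\mu(g^{r+1})$. These give the measure of each level set of $g$, and hence the level set itself. Apply this to $g=G_B$.
\end{proof}

\subsection{Generic transition models}

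Case (I) is also typical on continuous state spaces, in the sense of Baire category. The proof is in Appendix \ref{app:generic}.

\begin{prop}\label{prop:generic}
Let $\X$ be connected and $\mu$ nonatomic. In the set of all $p$ satisfying Assumption \ref{ass:p} for some $a,b$, with the supremum norm, case {\rm(I)} holds on a dense $G_\delta$ set.
\end{prop}

\subsection{A noisy chaotic map}

For general chains, injectivity of $P$ is not the right criterion. Let $\X=\R^2/2\pi\mathbb Z^2$ with the uniform law, and let
\[ x_{t+1}=Mx_t+\xi_t,\qquad M=\begin{pmatrix}2&1\\1&1\end{pmatrix}, \]
with i.i.d.\ nondegenerate Gaussian noise $\xi_t$. The density $p$ is smooth and positive. Both $P$ and $P^*$ permute the Fourier basis up to nonzero factors, so they are injective.

Nevertheless $v(x)=\cos(e_1\cdot x)$ is white. Indeed, $c_S(v)$ is an average of terms $\E\exp(i\sum_{s\in S}\pm e_1\cdot x_s)$. Given the noise, the exponent is a constant plus $i(\sum_{s\in S}\pm M^{s-1}e_1)\cdot x_1$. The component of this integer vector along the expanding eigenvector of $M$ is a nonzero multiple of $\sum_{s\in S}\pm\lambda^{s-1}$, where $\lambda=(3+\sqrt5)/2$. This sum is nonzero because $\lambda>2$. As $x_1$ is uniform, every term vanishes, and the model is in case (III).

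\section{Conclusions and future work}

We have shown that the transition model alone decides whether filtering can be learned from a number of examples that is independent of the sensor. The criterion is the absence of white functions. For reversible diffusions the class of all observation models is learned at the parametric rate, and the complexity of the observations is paid for with unlabeled data.

Several questions remain. Our analysis needs a time-homogeneous transition density that is bounded above and below, so it does not cover control inputs or noncompact state spaces. We do not know whether the loss $n^\eps$ or the condition on $\tau$ in Theorem \ref{theo:diff}(b) is necessary. We have not optimized the waiting time in Corollary \ref{coro:finite}, nor tested the algorithm numerically.

\appendix
\section*{Appendix}

\section{Basic facts}\label{app:basic}

\paragraph{Weak limits.}
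Bounded sets in $L^\infty(\mu)$ and $L^\infty(\nu)$ are weak$^*$ sequentially precompact. If $g^j_s\to g_s$ weak$^*$ in $L^\infty(\mu)$ for each $s$ in a finite set $S$, then
\begin{equation}\label{eq:tensor}
\int F\prod_{s\in S}g_s^j(x_s)\,d\mu^{\otimes S}\to\int F\prod_{s\in S}g_s(x_s)\,d\mu^{\otimes S}\quad\text{for all }F\in L^1(\mu^{\otimes S}).
\end{equation}
This is clear when $F$ is a product, and products span a dense subspace. The same holds for $\nu$. By \eqref{eq:joint}, the laws of $(x_s)_{s\in S}$ and $(y_s)_{s\in S}$ have bounded densities with respect to $\mu^{\otimes S}$ and $\nu^{\otimes S}$. Hence expectations of products along either sequence pass to weak$^*$ limits.

\paragraph{Frequencies.}
Consider a finite-valued function of the block $y_{s:s+L-1}$. Let $\Gamma$ be its law, and let $\hat\Gamma$ be its empirical law over $s=1,\dots,t-L$. For $t\ge2L$ and every $G$,
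\begin{equation}\label{eq:freq}
\E\|\hat\Gamma-\Gamma\|_{\ell^2}^2\le\frac{8L}{at}.
\end{equation}
To see this, fix a value $w$. Its indicators at times $s$ and $s'$ have covariance at most $\Gamma(w)$. Since $p\ge a$, the covariance is at most $\Gamma(w)(1-a)^{|s-s'|-L+1}$ when $|s-s'|\ge L$. The sum over $s'$ is at most $4L\Gamma(w)/a$. Divide by $t-L\ge t/2$ and sum over $w$.

\paragraph{Propagation of errors.}
The following lemma reduces filtering to the estimation of $y\mapsto\rho_y$.

\begin{lemma}\label{lem:stab}
Let $\hat\rho^{\,t}_y$ be probability measures that depend measurably on $(\D_n,y_{1:t-1},y)$. Let $\hat\pi_0=\mu$ and $\hat\pi_t=\Phi(\hat\pi_{t-1},\hat\rho^{\,t}_{y_t})$. With $e_t=\E\int D(\hat\rho^{\,t}_y,\rho_y)\nu(dy)$ and $\theta=1-a/(2b)$,
\[ \E\|m_{\hat\pi_t}-m_{\pi_t}\|_\H\le C\sum_{s=1}^t\theta^{t-s}e_s. \]
\end{lemma}

\begin{proof}
Fix $s\le t$ and put $D_s=D(\hat\rho^{\,s}_{y_s},\rho_{y_s})$. Let $\eta_s=\Phi(\hat\pi_{s-1},\rho_{y_s})$ and $\eta'_s=\hat\pi_s$, and continue both to time $t$ by the exact recursion \eqref{eq:rec}. The differences $\eta'_t-\eta_t$, summed over $s$, telescope to $\hat\pi_t-\pi_t$.

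The function $u=\hat\pi_{s-1}p\ge a$ is an average of functions $p(z,\cdot)$. So $|\hat\rho^{\,s}_{y_s}(uf)-\rho_{y_s}(uf)|\le D_s$ for every $f\in\F_0$, including $f=1$. As $|f|\le b$, it follows that
\[ |\eta'_s(f)-\eta_s(f)|\le(1+b)D_s/a\qquad(f\in\F_0). \]
For $s=t$ this bounds the distance between the kernel means.

For $s<t$ it shows that $r_{s+1}=\eta'_sp/\eta_sp\ge a/b$ has oscillation at most $2(1+b)D_s/a^2$. By induction $\eta'_j\propto r_j\eta_j$ for $j>s$, where
\[ r_{j+1}(x')=\int r_j(x)\frac{p(x,x')}{(\eta_jp)(x')}\,\eta_j(dx). \]
This Markov kernel dominates $(a/b)\eta_j$. It therefore contracts oscillations by $1-a/b$ and preserves the bound $r_j\ge a/b$. Thus
\[ \|m_{\eta'_t}-m_{\eta_t}\|_\H\le\int\Big|\frac{r_t}{\eta_t(r_t)}-1\Big|\,d\eta_t\le C\theta^{t-s}D_s. \]
Finally, by \eqref{eq:joint} the law of $y_s$ given $(\D_n,y_{1:s-1})$ is at most $b\nu$, so $\E D_s\le be_s$.
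\end{proof}

\section{Proofs of Theorem \ref{theo:main} and Proposition \ref{prop:window}}\label{app:main}

If $v$ is white, the binary sensors of $v$ and of $0$ have the same output law. So the three cases are exclusive and exhaustive, and there is no white function in case (I).

\subsection{Lower bounds}

We may assume $\|\hat m_t\|_\H\le1$, by projecting onto the unit ball. Consider finitely many sensors with values in a finite subset of $\Y$ and a common output law. The function $\bar m_t(\D_n,y)=\E[\hat m_t\mid\D_n,y_t=y]$ is the same for all of them. Since $\E[m_{\pi_t}\mid\D_n,y_t]=m_{\rho_{y_t}}$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\|\hat m_t-m_{\pi_t}\|_\H\ge\sum_y\nu(y)\,\E\|\bar m_t(\D_n,y)-m_{\rho_y}\|_\H .
\end{equation}
The family is finite, so a lower bound on the average of \eqref{eq:jensen} over it, valid for all $t$, is a lower bound on $R_n$.

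\paragraph{Case (III).}
Let $z_t$ be the output of the binary sensor of $v$, and let $i_t$ be independent and uniform on $\{1,\dots,M\}$. For $\sigma\in\{\pm1\}^M$, let $G^\sigma$ output $(i_t,\sigma_{i_t}z_t)$. As $v$ is white, this output is i.i.d.\ uniform for every $\sigma$. Also $\rho_{(i,z)}=(1+z\sigma_iv)\mu$.

Draw $\sigma$ uniformly. With probability at least $1-n/M$, a given index $i$ does not occur in the examples, and $\sigma_i$ is then uniform given $\D_n$. The two possible values of $m_{\rho_{(i,z)}}$ are $2\|m_{v\mu}\|_\H$ apart. So the average of \eqref{eq:jensen} is at least $(1-n/M)\|m_{v\mu}\|_\H$. Let $M\to\infty$.

\paragraph{Proposition \ref{prop:window}.}
Use the same family, with any nonzero $v$ such that $|v|\le1$ and $\mu(v)=0$, and with $M=(n+w)^2$. With probability at least $1/2$, the $n+w$ indices seen by the estimator are distinct. On this event, for uniform $\sigma$, its data are independent of $z_{1:t}$. The posterior $\pi_t$ is a function of $z_{1:t}$, and $\E[m_{\pi_t}\mid z_t]=m_\mu+z_tm_{v\mu}$. By Jensen's inequality the average error is at least $\|m_{v\mu}\|_\H/2$.

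\paragraph{Case (II).}
Let $G\ne G'$ have the same output law, and choose $B$ with $G_B\ne G'_B$. Then $v=G_B-\nu(B)$ and $v'=G'_B-\nu(B)$ have mean zero, are bounded by $1$, and satisfy $c_S(v)=c_S(v')$ for all $S$. Put $\eta=1/(4\sqrt n)$. The binary sensors of $\eta v$ and $\eta v'$ have the same output law, and their values of $m_{\rho_y}$ are $\eta\|m_{(v-v')\mu}\|_\H$ apart for $y=\pm1$.

The $\chi^2$ divergence between the two laws of one example is at most $8\eta^2$. The Kullback--Leibler divergence between the two laws of $\D_n$ is therefore at most $1/2$, and by Pinsker's inequality so is their total variation distance. By the triangle inequality, the average of \eqref{eq:jensen} is at least $\eta\|m_{(v-v')\mu}\|_\H/4=cn^{-1/2}$. The pair $v,v'$ defines binary sensors, so the same pair serves for every $\Y$.

\subsection{Upper bound in case (II)}

\begin{lemma}\label{lem:compact}
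Suppose that there is no white function. For each $\eps>0$ there are $L\ge2$ and $\delta>0$ with the following property. If $|v|\le1$ and $|c_S(v)|\le\delta$ whenever $1\in S\subset\{1,\dots,L\}$, then $|\mu(hv)|\le\eps$ for all $h\in\F$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $v_j$ for $L=j$ and $\delta=1/j$. Let $v$ be a weak$^*$ limit of a subsequence. By \eqref{eq:tensor} and stationarity, $c_S(v)=0$ for all $S$, so $v=0$. As $\F$ is totally bounded, $\sup_{h\in\F}|\mu(hv_j)|\to0$ along the subsequence. This is a contradiction.
\end{proof}

Fix $\eta>0$ and an $\eta$-net $h_1,\dots,h_N$ of $\F$ in the supremum norm. Take $L,\delta$ from Lemma \ref{lem:compact} with $\eps=\eta/N$. The densities $\rho p$, where $\rho$ ranges over probability measures, are bounded and equicontinuous. We can thus split them into $K$ sets of $L^1(\mu)$-diameter at most $\delta/2$. None of $N,L,\delta,K$ depends on $\Y$ or $G$.

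\paragraph{Clustering.}
At time $t$ we use $\Q=\Q_{j(t)}$. Let $\Gamma$ be the law of $(B(y_1),\dots,B(y_L))$ on $\Q\times\Q^{L-1}$, and let $\hat\Gamma$ be its empirical version. By \eqref{eq:freq} we can let $j(t)\to\infty$ so slowly that $\E\|\hat\Gamma-\Gamma\|_{\ell^1}\to0$ for all $G$.

A clustering consists of a map $z:\Q\to\{1,\dots,K\}$ and probability vectors $\gamma_1,\dots,\gamma_K$ on $\Q^{L-1}$. Its cost under a law $\Gamma$ with first marginal $\Gamma^{(1)}$ is
\[ \sum_{B,w}\big|\Gamma(B,w)-\Gamma^{(1)}(B)\gamma_{z(B)}(w)\big|. \]
Given $y_1\in B$, the state $x_2$ has density $\rho_Bp$, and the law of $y_{2:L}$ is the image of this density under a fixed Markov kernel. Hence some clustering has true cost at most $\delta/2$.

Choose a clustering of minimal cost under $\hat\Gamma$. The cost is $2$-Lipschitz in $\Gamma$, so the true cost of this clustering is at most $\delta/2+4\|\hat\Gamma-\Gamma\|_{\ell^1}$. This is at most $\delta$ with probability tending to one, and we work on that event. Let $\cS$ be the partition of $\Y$ into the at most $K$ clusters.

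\paragraph{The clusters retain the information on the state.}
Let $f$ be $\Q$-measurable, with $|f|\le1$ and with $\nu$-integral zero on each cluster. For $1\in S\subset\{1,\dots,L\}$, put $F(w)=\prod_{s\in S\setminus\{1\}}f(w_s)$. Then
\[ c_S(Gf)=\sum_{B,w}f(B)F(w)\big(\Gamma(B,w)-\nu(B)\gamma_{z(B)}(w)\big), \]
because the subtracted terms sum to zero on each cluster. So $|c_S(Gf)|\le\delta$, and Lemma \ref{lem:compact} gives $|\mu(h\,Gf)|\le\eps$ for $h\in\F$.

Put $H(y)=\rho_y(h)$, and let subscripts $\Q,\cS$ denote conditional expectations under $\nu$. Take $g=\operatorname{sign}(H_\Q-H_\cS)$ and $f=(g-g_\cS)/2$. We obtain
\begin{equation}\label{eq:suff}
\|H_\Q-H_\cS\|_{L^1(\nu)}=2\nu(fH)=2\mu(h\,Gf)\le2\eps .
\end{equation}

\paragraph{Use of the examples.}
For $y$ in a cluster $U$, let $\hat\rho^{\,t}_y$ be the empirical law of those $X_i$ with $Y_i\in U$, or $\mu$ if there are none. The clusters are independent of $\D_n$. Given the clusters, the number $n_U$ of such examples is binomial, so $\E(n_U+1)^{-1}\le1/(n\nu(U))$. For $h\in\F$ this gives
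\[ \E\int|\hat\rho^{\,t}_y(h)-H_\cS(y)|\,\nu(dy)\le2b^2\sum_U\nu(U)\,\E(n_U+1)^{-1/2}\le2b^2\sqrt{K/n}. \]
We combine this with \eqref{eq:suff} for $h_1,\dots,h_N$, and use $\app(\Q_{j(t)})\to0$. The result is
\[ \limsup_{t\to\infty}e_t\le4\eta+2b^2N\sqrt{K/n}. \]
By Lemma \ref{lem:stab}, $R_n$ is at most $C$ times this bound. The infimum over $\eta$ defines $r_n$, and $r_n\to0$.

\subsection{Upper bound in case (I)}

We now use blocks of length $j$ over $\Q_j$, where $j=j(t)\to\infty$ so slowly that $\E\|\hat\Gamma-\Gamma\|_{\ell^1}\to0$ for all $G$. Choose a Markov kernel $G^j$ from $\X$ to the finite set $\Q_j$ whose block law minimizes the $\ell^1$ distance to $\hat\Gamma$ up to $1/j$. For measurability, take the first such kernel in a countable $L^1(\mu)$-dense family. Its block law is within $\eps_j=2\|\hat\Gamma-\Gamma\|_{\ell^1}+1/j$ of $\Gamma$. For $y\in B$, let $\hat\rho_y$ be the normalization of $G^j_B\,\mu$, or $\mu$ if this measure is zero.

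By Lemma \ref{lem:stab} it suffices to show that $e_t\to0$. We pass to almost surely convergent subsequences and use that $\F$ is bounded and totally bounded. It then remains to prove a deterministic statement: if $\eps_j\to0$ along a subsequence, then $\int|\hat\rho_y(h)-\rho_y(h)|\,\nu(dy)\to0$ along it for each $h\in\F$.

Let $E_j$ be conditional expectation given $\Q_j$ under $\nu$, set to zero on null cells. Put $T_j=G^jE_j$. This is a positive contraction from $L^\infty(\nu)$ to $L^\infty(\mu)$, and
\begin{equation}\label{eq:Tj}
\|T_jf\|_{L^1(\mu)}\le\|f\|_{L^1(\nu)}+\eps_j\|f\|_\infty .
\end{equation}
For $S\subset\{1,\dots,j\}$ and $|f_s|\le1$, closeness of the block laws gives
\begin{equation}\label{eq:block}
\Big|\E\prod_{s\in S}T_jf_s(x_s)-\E\prod_{s\in S}E_jf_s(y_s)\Big|\le\eps_j .
\end{equation}

\paragraph{Convergence for fixed $f$.}
By \eqref{eq:Tj} and a diagonal argument, every subsequence has a further subsequence along which $T_jf$ has a weak$^*$ limit $Tf$ for all $f\in L^\infty(\nu)$. The map $T$ is linear and positive, and $\mu(Tf)=\nu(f)$ by \eqref{eq:block}. Since $T1\le1$, this forces $T1=1$. As $\Y$ is standard Borel, $T$ is given by a Markov kernel. By \eqref{eq:block}, \eqref{eq:tensor} and martingale convergence, this kernel has the output law of $G$. In case (I) it therefore equals $G$. Hence $T_jf\to Gf$ weak$^*$ for every $f$.

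\paragraph{Uniformity in $f$.}
We claim that
\begin{equation}\label{eq:unif}
\sup_{|f|\le1}|\mu(h\,T_jf)-\mu(h\,Gf)|\to0 .
\end{equation}
Otherwise there are $|f^j|\le1$ for which the difference stays away from zero along a subsequence. We may assume that $f^j\to f$ weak$^*$. Then $u^j=(f^j-f)/2\to0$ weak$^*$. Also $E_ju^j\to0$ weak$^*$, because $\nu(gE_ju^j)=\nu(u^jE_jg)$ and $E_jg\to g$ in $L^1(\nu)$.

By \eqref{eq:tensor} for $\nu$ and by \eqref{eq:block}, $c_S(T_ju^j)\to0$ for every $S$. There is no white function, so every weak$^*$ limit point of $T_ju^j$ is zero. Moreover $\mu(h\,Gu^j)=\int\rho_y(h)u^j(y)\nu(dy)\to0$. Since $f^j=f+2u^j$ and $T_jf\to Gf$, the difference tends to zero. This contradiction proves \eqref{eq:unif}.

Finally, $\mu(h\,T_jf)=\sum_B(E_jf)(B)\,\mu(G^j_B)\,\hat\rho_B(h)$. For $|f|\le1$, this differs from $\int f(y)\hat\rho_y(h)\nu(dy)$ by at most $\eps_j\|h\|_\infty$. Also $\mu(h\,Gf)=\int f(y)\rho_y(h)\nu(dy)$. So \eqref{eq:unif} is the required convergence in $L^1(\nu)$. \qed

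\section{Proof of Theorem \ref{theo:spectral}}\label{app:spectral}

We first treat one coordinate, and drop the index $q$. Put $H_B=\rho_B(\phi)$ and $\nu_B=\nu(B)$.

\begin{lemma}\label{lem:spectral}
Let $A\in\A$ be positive semidefinite, with $\|\phi\|_A<\infty$ and
\[ \Big\|A-\sum_{\ell<L}\kappa_\ell\,\frac{P^\ell+(P^*)^\ell}{2}\Big\|\le\zeta. \]
Let $t\ge2L$ and $\xi=J^2\sqrt{8L/(at)}$. Then for every $G$,
\[ \E\sum_B\nu_B|\hat H(B)-H_B|\le\sqrt{\frac Kn}+\|\phi\|_A\big(\alpha_{K+1}(A)+2\zeta+2\|\kappa\|_1\xi\big)^{1/2}+\frac2J+2\xi^2 . \]
\end{lemma}

\begin{proof}
By \eqref{eq:freq}, the event $\max_B|\hat\nu_B-\nu_B|>J^{-2}$ has probability at most $\xi^2$. The error is at most $2$ on it. We work on the complement, where $\nu_B\le w_B\le\nu_B+2J^{-2}$, and condition on the test sequence. Clipping can only reduce the error, so we ignore it.

Define $T:\R^J\to L^2(\mu)$ by $Te=\sum_Be_BG_B/\sqrt{w_B}$. By Jensen's inequality, $\|Te\|^2\le\sum_B\nu_Be_B^2/w_B\le|e|^2$. So the $(K+1)$-th eigenvalue of $\Sigma=T^*AT$ is at most $\alpha_{K+1}(A)$. The probability estimated by $\hat\Gamma_\ell(B,B')$ is $\Gamma_\ell(B,B')=\langle G_B,P^\ell G_{B'}\rangle$. As $w_B\ge J^{-2}$, it follows that
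\[ \|\hat\Sigma-\Sigma\|\le Z:=\zeta+J^2\sum_\ell|\kappa_\ell|\,\|\hat\Gamma_\ell-\Gamma_\ell\|_{\ell^2}, \]
and $\E Z\le\zeta+\|\kappa\|_1\xi$ by \eqref{eq:freq}.

\emph{Bias.} Let $z=T^*\phi$, that is, $z_B=\nu_BH_B/\sqrt{w_B}$. If $|e|=1$ and $\Pi e=0$, Weyl's inequality gives
\[ \langle e,\Sigma e\rangle\le\langle e,\hat\Sigma e\rangle+Z\le\alpha_{K+1}(A)+2Z. \]
Also $|\langle z,e\rangle|=|\langle\phi,Te\rangle|\le\|\phi\|_A\langle e,\Sigma e\rangle^{1/2}$. Therefore
\[ |(I-\Pi)z|\le\|\phi\|_A\big(\alpha_{K+1}(A)+2Z\big)^{1/2}. \]

\emph{Variance.} Let $\hat z_B=\frac1n\sum_i\phi(X_i)1_B(Y_i)/\sqrt{w_B}$. The examples are independent of the test sequence, so $\hat z$ has conditional mean $z$. The conditional expectation of $|\Pi(\hat z-z)|^2$ is at most
\[ \frac1n\sum_B\frac{\nu_B}{w_B}\,\Pi(B,B)\le\frac Kn . \]

Since $\hat H(B)=(\Pi\hat z)_B/\sqrt{w_B}$, the Cauchy--Schwarz inequality yields
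\[ \sum_B\nu_B|\hat H(B)-H_B|\le|\Pi\hat z-z|+\sum_B\nu_B\Big(1-\frac{\nu_B}{w_B}\Big)\le|\Pi\hat z-z|+\frac2J . \]
Take expectations and use the concavity of the square root.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:spectral}]
The expansion of $\F$ gives $D(\rho,\rho')\le\sum_q\beta_q|\rho(\phi_q)-\rho'(\phi_q)|$. The measure $\rho_{B(y)}$ is a candidate in the projection step. Hence
\begin{equation}\label{eq:combine}
e_t\le\app(\Q)+2\sum_{q\le N}\beta_q\,\E\sum_B\nu_B|\hat H_q(B)-\rho_B(\phi_q)|+2\sum_{q>N}\beta_q .
\end{equation}
Each expectation is at most $2$. Fix $N$ and $\zeta>0$. By the definition of $\A$, we can choose $L$ and coefficients that approximate each $A_q$, $q\le N$, within $\zeta$. Use $\Q=\Q_{j(t)}$, with $j(t)\to\infty$ so slowly that $\xi\to0$. Then $J\to\infty$, because $\Y$ is infinite, and $\app(\Q)\to0$. Lemmas \ref{lem:stab} and \ref{lem:spectral} bound the limit superior of the error uniformly in $G$. Since $R_n$ is an infimum over filters, we may now let $\zeta\to0$ and then $N\to\infty$.
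\end{proof}

\section{Proofs of Theorem \ref{theo:diff} and Corollary \ref{coro:finite}}\label{app:diff}

Write $\cL=\cL_0+W$, where $\cL_0=\Delta+\nabla\log(d\mu/d\mathrm{vol})\cdot\nabla$ is self-adjoint in $L^2(\mu)$. The vector field $W$ preserves $\mu$, so $W^*=-W$. If $V$ is a gradient, then $W=0$.

Let $\psi_q$ be an orthonormal basis of eigenfunctions of $-\cL_0$, with eigenvalues $0=\omega_1<\omega_2\le\cdots$. Weyl's law gives $1+\omega_q\asymp q^{2/d}$, and Sobolev embedding gives $1\le\|\psi_q\|_\infty\le Cq^C$. Put
\[ \phi_q=\psi_q/\|\psi_q\|_\infty,\qquad\beta_q=\|\psi_q\|_\infty\sup_{h\in\F}|\langle h,\psi_q\rangle| . \]
The unit ball of $\H$ is bounded in every $C^r$ because $k$ is smooth \citep[Section 4.3]{Ste08}. So the same is true of $\F$, and $\beta_q$ decays faster than any power of $q$. The expansion required by Theorem \ref{theo:spectral} therefore holds.

\subsection{Reversible diffusions}

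Here $P\psi_q=\lambda_q\psi_q$ with $\lambda_q=e^{-\tau\omega_q}$. Let $K_q$ be the number of $i$ with $\lambda_i>\lambda_q^2/2$. By Weyl's law, $K_q\le Cq$. Let $\ell_q$ be the least positive integer with $(\lambda_q/2)^{\ell_q}\le n^{-1/2}$, and take $A_q=P^{2\ell_q}$. Since $\langle\phi_q,v\rangle=\lambda_q^{-\ell_q}\langle\phi_q,P^{\ell_q}v\rangle$, we have
\[ \|\phi_q\|_{A_q}\le\lambda_q^{-\ell_q}\le\frac{\sqrt n}{\lambda_q},\qquad \|\phi_q\|_{A_q}\,\alpha_{K_q+1}(A_q)^{1/2}\le\Big(\frac{\lambda_q}{2}\Big)^{\ell_q}\le n^{-1/2}. \]
Theorem \ref{theo:spectral} gives $R_n\le Cn^{-1/2}\sum_q\beta_q\sqrt q$, which proves (a).

For Corollary \ref{coro:finite}, let $N$ be the least positive integer with $\sum_{q>N}\beta_q\le n^{-1/2}$. Each $A_q$ is a single lag, so $\zeta=0$, $\|\kappa\|_1=1$ and $L\le\log_2n+3$. If $t\ge8L(nJ/\lambda_N)^4/a$, then $\xi\le\lambda_N^2/n^2$. For $q\le N$, the bound in Lemma \ref{lem:spectral} is then at most $C\sqrt{q/n}$. By \eqref{eq:combine}, $e_t\le Cn^{-1/2}+\app(\Q)$.

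Take $T_n=C(n/\lambda_N)^4\log(2n)$ with $C$ large, and let $t\ge T_nJ^4$. In Lemma \ref{lem:stab}, the preceding bound applies to all $s\ge t/2$. The earlier terms contribute at most $C\theta^{t/2}\le Cn^{-1/2}$. This proves the first assertion.

On the torus, the Fourier coefficients of $p(z,\cdot)$ and of all $f\in\F_0$ at frequency $u$ are at most $Ce^{-2c|u|^2}$. We have $2|u'|^2+2|u-u'|^2=|u|^2+4|u'-u/2|^2$. Summing over $u'$ shows that the coefficients of the products are at most $Ce^{-c|u|^2}$. So $\beta_q\le Ce^{-c\omega_q}$, whence $\omega_N\le C\log(2n)$ and $T_n\le Cn^C$. \qed

\subsection{Non-reversible diffusions}

Powers of $P$ need no longer define positive quadratic forms. We use powers of the resolvent instead.

\begin{lemma}\label{lem:resolvent}
Under the condition of Theorem \ref{theo:diff}(b), the symmetric part of $(\gamma-\cL)^{-r}$ belongs to $\A$ for every $\gamma>0$ and every integer $r\ge1$.
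\end{lemma}

\begin{proof}
We work in complex $L^2(\mu)$. Let $\mathcal B$ be the norm-closed span of $P,P^2,\dots$. It suffices to show that $(\gamma-\cL)^{-r}\in\mathcal B$, since we can then take real parts of the coefficients and symmetrize. Let $\varphi$ be a bounded linear functional on operators that vanishes on $\mathcal B$, and put $F(z)=\varphi((z-\cL)^{-1})$. We show that $F=0$. Differentiation at $\gamma$ and the Hahn--Banach theorem then finish the proof.

\emph{$F$ is entire.} The resolvent is compact and meromorphic. At an eigenvalue $z_0$ with Riesz projection $E$, the coefficients of its principal part are $(\cL-z_0)^iE$, $i\ge0$. Let $E'$ be the Riesz projection of the compact operator $P$ at $e^{\tau z_0}\ne0$. By Runge's theorem, $E'\in\mathcal B$.

The range of $E'$ is finite-dimensional and invariant under the semigroup. So it is spanned by generalized eigenvectors of $\cL$ whose eigenvalues satisfy $e^{\tau z}=e^{\tau z_0}$, and hence $z=z_0$ by assumption. Conversely, $P-e^{\tau z_0}$ is nilpotent on the range of $E$. The commuting projections $E$ and $E'$ thus have the same range, and are equal. On this range, $\tau(\cL-z_0)$ is the logarithm of the unipotent operator $e^{-\tau z_0}P$, which is a polynomial in $P$. So all the coefficients $(\cL-z_0)^iE$ lie in $\mathcal B$, and $F$ has no poles.

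\emph{$F$ has finite order.} The operator $T=(1-\cL)^{-1}$ maps $L^2$ to the Sobolev space $H^2$, so it lies in the Schatten class of order $d+1$. We use Carleman's inequality \citep[Section XI.9]{Dun63}. It states that for such $T$ the regularized determinant $\delta(u)=\det_{d+1}(I+uT)$ and the function $\delta(u)(I+uT)^{-1}$ are entire and bounded by $C\exp(C|u|^{d+1})$. Here $\delta(0)=1$. As $(z-\cL)^{-1}=T(I+(z-1)T)^{-1}$, the entire function $F$ is a quotient of entire functions of finite order. It therefore has finite order.

\emph{$F$ vanishes.} For $u\in H^2$ with $\|u\|=1$, we have $\operatorname{Re}\langle\cL u,u\rangle=-\|\nabla u\|^2$ and $|\operatorname{Im}\langle\cL u,u\rangle|\le C\|\nabla u\|$. The numerical range of $\cL$ thus lies in a parabolic region $\mathcal R$ around the negative real axis. Outside $\mathcal R$, we have $\|(z-\cL)^{-1}\|\le1/\operatorname{dist}(z,\mathcal R)$. Hence $F(z)\to0$ as $|z|\to\infty$ outside any sector around that axis. In a sufficiently narrow sector, $F$ is bounded by the Phragm\'en--Lindel\"of principle. Liouville's theorem gives $F=0$.
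\end{proof}

\begin{lemma}\label{lem:coercive}
Fix an integer $r\ge1$. Let $\Lambda=\gamma-\cL_0$, and let $A$ be the symmetric part of $(\gamma-\cL)^{-r}$. For large $\gamma$, we have $\frac12\Lambda^{-r}\le A\le\frac32\Lambda^{-r}$ as quadratic forms.
\end{lemma}

\begin{proof}
Put $\|u\|_s=\|\Lambda^{s/2}u\|$. For integers $s\ge0$, uniformly in $\gamma\ge1$,
\[ \|Wu\|_s\le C_s\big(\|u\|_{H^{s+1}}+\gamma^{s/2}\|u\|_{H^1}\big)\le C'_s\|u\|_{s+1}. \]
By duality and $W^*=-W$, the bound $\|Wu\|_s\le C'_s\|u\|_{s+1}$ also holds for negative integers $s$. Hence $\|Wu\|_s\le C'_s\gamma^{-1/2}\|u\|_{s+2}$, while $\|\Lambda u\|_s=\|u\|_{s+2}$. Expanding the power gives
\[ \Lambda^{-r/2}(\Lambda-W)^r\Lambda^{-r/2}=I+O(\gamma^{-1/2}) \]
in operator norm. For large $\gamma$, inversion yields $(\gamma-\cL)^{-r}=\Lambda^{-r/2}(I+E)\Lambda^{-r/2}$ with $\|E\|\le1/2$.
\end{proof}

The operator $A$ of Lemma \ref{lem:coercive} lies in $\A$ by Lemma \ref{lem:resolvent}. It satisfies
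\[ \alpha_{K+1}(A)\le C_rK^{-2r/d},\qquad\|\phi_q\|_A\le\sqrt2\,\|\Lambda^{r/2}\phi_q\|\le C_rq^{r/d}. \]
Apply Theorem \ref{theo:spectral} with $A_q=A$ and $K_q=\lceil n^{d/(2r+d)}\rceil$ for all $q$. As $\sum_q\beta_qq^{r/d}<\infty$, we obtain $R_n\le C_rn^{-r/(2r+d)}$. Since $r$ is arbitrary, (b) follows. \qed

\section{Proof of Proposition \ref{prop:generic}}\label{app:generic}

The admissible densities form an open subset of a closed affine subspace of $C(\X^2)$, and hence a Baire space. Consider more generally a bounded measurable transition density that preserves $\mu$. Call it \emph{$\eps$-ambiguous} if there are $g,g':\X\to[0,1]$ with $c_S(g)=c_S(g')$ for all $S$ and $\|m_{(g-g')\mu}\|_\H\ge\eps$. A model outside case (I) is $\eps$-ambiguous for some $\eps>0$: take $g=G_B$ and $g'=G'_B$.

This property is preserved under uniformly bounded limits in $L^1(\mu\otimes\mu)$. Indeed, the path densities then converge in $L^1$. We can take weak$^*$ limits of $g$ and $g'$, and apply \eqref{eq:tensor} both to $c_S$ and to $\|m_{v\mu}\|_\H^2=\iint k(x,x')v(x)v(x')\,d\mu\,d\mu$. It thus suffices to show that for each $\eps>0$, the admissible densities that are not $\eps$-ambiguous are dense.

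Fix an admissible $p$ and $\eta>0$. Cover $\X$ by open balls $U_1,\dots,U_M$ so small that $p$ oscillates by less than $\eta$ on each $U_i\times U_j$, and $x\mapsto k(\cdot,x)$ oscillates by less than $\eps/2$ on each $U_i$.

\paragraph{Choice of a partition.}
Consider the vectors $(\mu(C_i))_i$, where $(C_i)$ ranges over Borel partitions of $\X$ with $C_i\subset U_i$. They form a convex set, because $\mu$ is nonatomic. Mass can be moved between any two overlapping balls, and the overlap graph is connected. So this set has nonempty interior in the hyperplane of total mass one. Each equality between two subset sums removes at most a proper affine subspace. We can therefore fix $(C_i)$ with distinct subset sums. In particular, all $\mu(C_i)$ are positive.

\paragraph{Approximation.}
Let $\chi=(\chi_i)$ be a measurable partition of unity with $\chi_i=0$ outside $U_i$ and $\mu(\chi_i)>0$. For $0<s<1$, define
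\[ p_\chi(x,x')=\sum_{i,j}\chi_i(x)\chi_j(x')\Big[(1-s)\frac{\langle\chi_i,P\chi_j\rangle}{\mu(\chi_i)\mu(\chi_j)}+s\frac{\delta_{ij}}{\mu(\chi_i)}\Big]. \]
This is a positive transition density that preserves $\mu$, and
\[ \|p_\chi-p\|_\infty\le\eta+s\big(b+1/\min_i\mu(\chi_i)\big). \]

First take $\chi_i=1_{C_i}$. The cells visited by the chain then form a Markov chain with matrix $(1-s)\bar P+sI$, for a stochastic matrix $\bar P$ that does not depend on $s$. Fix $s$ so that this matrix is nonsingular and the last bound is below $2\eta$. Given the cells, the states are independent with laws $\mu(\cdot\mid C_i)$. So $c_S(g)$ is the corresponding moment of the cell averages of $g$. By Proposition \ref{prop:finite}, equal moments force equal cell averages, and then $\|m_{(g-g')\mu}\|_\H\le\eps/2$. This density is therefore not $\eps$-ambiguous.

Finally, take compact sets $F_i\subset C_i$ with $\mu(C_i\setminus F_i)\to0$. Take continuous partitions of unity subordinate to the open covers $(U_i\setminus\bigcup_{j\ne i}F_j)_i$. These converge to $(1_{C_i})$ in $L^1(\mu)$. The corresponding $p_\chi$ are admissible, and converge boundedly in $L^1$ to the density just considered. So eventually they are not $\eps$-ambiguous and lie within $2\eta$ of $p$. \qed

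\end{document}
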